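# CONSTANT-FACTOR APPROXIMATION ALGORITHMS FOR FACILITY LOCATION WITH FLOWS OVER TIME IN UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated facility location when the clients travel through a network that can become congested. Each edge of an undirected graph has a transit time and a bound on the rate at which flow enters it. Each vertex holds a supply, which may be split among several routes, and each candidate vertex has an opening cost. The task is to open facilities within a given budget so that the supply reaches them as early as possible. With unit costs this is the $k$-sink evacuation problem. We give a deterministic polynomial-time algorithm that never exceeds the budget and approximates the minimum evacuation time within an absolute constant factor. The same holds for the total arrival time and, after a constant rescaling of time, for every nondecreasing penalty on arrival times. The constant is very large.

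The algorithm first rounds a linear programming relaxation, combining the backup routes of Chudak & Shmoys with a new inequality on diverting fractional flow. A second stage removes the loss in opening cost.

**Key words.** Facility location, flows over time, evacuation, approximation algorithms

**AMS subject classifications.** 68W25, 90B10, 90B80

## 1. Introduction.

In the metric uncapacitated facility location problem, a client pays for the distance to its facility, no matter how many other clients use the same roads. The approximability of that problem is now understood. Shmoys, Tardos & Aardal [STA97] obtained a constant factor by rounding the relaxation of Balinski [Bal65], and Chudak & Shmoys [CS03] lowered the factor to $1+2/e$. The lower bound $1.463\ldots$ of Guha & Khuller [GK99] has recently been attained [Ope26, HMM26].

The analysis of Chudak & Shmoys separates two effects. Facilities sampled from a fractional solution serve a constant fraction of the demand directly, and everyone else has a backup route through another client. We show that this scheme can be made to work when routes take time and compete for capacity.

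The problem is as follows. We are given an undirected graph $(V,E)$ with $n$ vertices. Edge $e$ has a *transit time* $\tau_e\ge0$ and a *capacity* $u_e>0$, and vertex $j$ has a *supply* $d_j\ge 0$. A facility can be opened at each $i\in\mathcal F\subseteq V$ at cost $f_i\ge0$, and there is a budget $F$. We write $f(S)=\sum_{i\in S}f_i$.

An *evacuation* to $S\subseteq\mathcal F$ is a flow over time, starting at time $0$, that brings all of the supply to $S$. Flow is divisible and may wait at vertices. It takes time $\tau_e$ to cross $e$, and in any time interval of length $h$ at most $hu_e$ units enter $e$ from each end. An open facility accepts any amount. Given a nondecreasing function $\omega:[0,\infty)\to[0,\infty]$, a unit arriving at time $\theta$ incurs the *penalty* $\omega(\theta)$. Let $\mathsf{OPT}$ be the infimum of the total penalty over all evacuations to sets of cost at most $F$. All data are rational, and $\omega$ can be evaluated in polynomial time.

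Flows over time were introduced by Ford & Fulkerson [FF58]. When $S$ is given, a quickest evacuation can be found in polynomial time, as shown by Hoppe & Tardos [HT00]. Choosing the best $k$ facilities is known as the *$k$-sink problem*; see the survey of Higashikawa & Katoh [HK19]. Exact algorithms are known for paths and trees [MUMF06, HGK15, CG16], often with the extra requirement that all flow leave a vertex by the same edge. In general graphs that requirement makes even the routing hard to approximate [GKQ17], and we do not impose it. For general graphs, Belmonte, Higashikawa, Katoh & Okamoto [BHKO15] gave an approximation scheme when $k$ is fixed. We know of no earlier constant-factor approximation when $k$ is part of the input.

Two limiting cases have long histories of their own. When capacities are very large, we recover the $k$-center and $k$-supplier problems [HS86], the $k$-median problem [CGTS02] and the knapsack median problem [Kum12]. When transit times vanish, the evacuation time is the congestion of a static flow. For that case, Andreev, Garrod, Maggs & Meyerson [AGMM04] obtained a polylogarithmic guarantee by replacing the graph with a tree that approximates its cuts; see also John, Meierhans & Probst Gutenberg [JMP26]. Metric clustering ignores capacities, and these trees ignore transit times, so neither method covers the general problem. Our main result does.

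**Theorem 1.1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. Given an undirected instance as above with $\mathsf{OPT}<\infty$, it finds a set $S$ with $f(S)\le F$ and an evacuation to $S$ whose total penalty under the function $\theta\mapsto\omega(\theta/C)$ is at most $C\cdot\mathsf{OPT}$.*

**Corollary 1.2.** *In undirected networks with divisible flow, each of the following can be approximated within an absolute constant factor, without violating the budget or any capacity: the time of the last arrival, the total arrival time, and the $\ell_p$-norm of the arrival times for any fixed integer $p\ge1$. The same is true, when there is no budget, of the opening cost plus the total arrival time.*

The constant $C$ given by our proof is far too large for practical use, and we have not tried to reduce it.

The proof has two stages. The first rounds a version of Balinski's relaxation, losing constant factors in both cost and time. If we sampled facilities and scaled up their fractional flows, some edges would be overloaded by more than any constant. Instead, we let each unit follow its own fractional path for a while and then *divert* it to an open facility. We prove that a constant fraction of the flow can be diverted using only an $O(\epsilon)$ fraction of the capacity, at $O(1/\epsilon)$ times the fractional cost. Backup routes then let us discard a constant fraction of the fractional solution. Since the remaining cost falls geometrically, so can $\epsilon$, and the total extra capacity is bounded.

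The second stage alternates two procedures. One removes a constant fraction of the excess cost and slows the evacuation by a constant factor. The other restores the speed to an absolute constant, at a cost proportional to the *excess* over a best slower solution.

Several tools come from earlier work. Fleischer & Skutella [FS07] related flows over time to length-bounded static flows and to condensed time-expanded networks. Filtering is due to Lin & Vitter [LV92]. Lemma 4.1 is a length-bounded relative of the multiflow theorem of Lovász and Cherkassky [Lov76, Che77]. Lemma 4.4 uses the notion of capture from Arya et al. [AGK+04]. Lemma 4.5 follows the principle that good solutions nearly coincide when few centers can be dropped, which appears in work on clustering [ORSS12, FLNS21].

## 2. A Static Relaxation.

In this section we replace evacuations by static objects that can be reversed and concatenated. We scale the opening costs to be integers. Throughout, $O(\cdot)$ hides only absolute constants, and "find" means "find in deterministic polynomial time". An *origin* is a vertex with positive supply, and $d_{\min}$ is the least positive supply.

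Let $t_0=d_{\min}/(2\sum_e u_e)$. The set of *labels* is
$$\mathcal T=\{0,t_0,2t_0,4t_0,\dots,t_{\max}\},$$
where $t_{\max}$ is the first term that is at least $\sum_e\tau_e+\sum_jd_j/\min_eu_e$. This set has polynomial size. Fix a number $B\ge0$, which will be a guess for the optimal penalty.

**Definition 2.1.** A *plan* $x$ is a finite collection of directed simple paths, possibly without edges, each with a positive weight and a label. Its *penalty* is the sum over its paths of the weight times $\omega(\text{label})$. Let $x(e,t)$ be the weight of the paths that use $e$, in either direction, and have label at most $t$.

For $K\ge1$, the plan is *$K$-fast* if every path with label $t$ has transit time at most $Kt$, and $x(e,t)\le Ktu_e$ for all $e$ and $t$. It has *stretch* $K$ if, in addition, its penalty is at most $KB$.

A *plan for $S$* sends weight $d_j$ from each $j$ to $S$. The weight that ends at $s\in S$ is the *load* of $s$. A set $S\subseteq\mathcal F$ has *stretch* $K$ if some plan for $S$ does. Let $\Phi(K)$ be the least cost of such a set.

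The function $\Phi$ is nonincreasing. Paths with label $0$ in a $K$-fast plan have no edges. The next fact is immediate from the definition.

**Fact 1.** *Reversing paths, or replacing them by subpaths, does not increase the stretch. Multiplying the weights by factors in $[0,\lambda]$, where $\lambda\ge1$, multiplies the stretch by at most $\lambda$.*

*Suppose that paths of a plan of stretch $K$ are continued along paths of a plan of stretch $K'$, with no path used beyond its weight. Give each joined walk the larger of its two labels, and shorten it to a simple path. The result has stretch $K+K'$. The corresponding statements hold for fastness and for penalties separately.*

**Lemma 2.2.** *(a) If some evacuation to $S$ has penalty $\Omega$, then there is an $8$-fast plan for $S$ with penalty at most $2\Omega$ in which paths from the same origin have the same label.*

*(b) From a $K$-fast plan for $S$ we can find an evacuation to $S$ in which the units with label $t$ arrive by time $4Kt$.*

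*Proof.* (a) An origin in $S$ uses the trivial path with label $0$. For any other origin $j$, let $\theta_j$ be the first time by which half of its supply has arrived. Then $\theta_j\ge t_0$. Keep the earliest half of the supply of $j$, shorten its walks to simple paths, and double their weights. Give them the largest label $g_j\le\theta_j$.

At least half of the supply of $j$ arrived no earlier than $\theta_j$, so the penalty is at most $2\Omega$. For $0<t<t_{\max}$, the retained units with label at most $t$ arrived before time $2t$. Their transit times are therefore at most $2t$. Counting both directions and the doubling, their weight on $e$ is at most $8tu_e$. For $t=t_{\max}$, both conditions follow from the choice of $t_{\max}$.

(b) For $t>0$, release the weight of each path with label $t$ uniformly during $[2Kt,3Kt)$, and let it travel without waiting. These units enter $e$ at total rate at most $u_e$, and they move only during $[2Kt,4Kt)$. These intervals are disjoint for distinct labels. ∎

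We will solve linear programs whose unknowns are polynomially many plans. Apart from the transit time bounds $Kt$, their constraints are upper bounds on edge usage and linear conditions on the weight sent between given endpoints with given labels.

**Fact 2.** *If such a program is feasible, we can find a solution that is at least as good as an optimal one and satisfies all of the constraints, except that a path with label $t$ may have transit time up to $2Kt$.*

To see this, for each $t>0$ round the transit times down to multiples of $Kt/n$. Walks of rounded time at most $Kt$ correspond to walks in a network with $n+1$ layers, so flows along them have a formulation of polynomial size. Every admissible path is such a walk. Conversely, every such walk contains a simple path with the same ends and true transit time at most $2Kt$.

In particular, given a set of stretch $K$, we can find a plan of stretch $2K$ for it. Sections 3 and 4 prove the following statement.

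**Theorem 2.3.** *There is an absolute constant $K^*$ such that, if $\Phi(8)<\infty$, we can find a set of stretch $K^*$ and cost at most $\Phi(8)$.*

*Proof of Theorem 1.1.* Take any evacuation within the budget that has finite penalty $\Omega$, and apply Lemma 2.2(a). The resulting penalty $\Omega'$ has the form $\sum_jd_j\omega(g_j)$. It is either $0$ or lies between $d_{\min}\omega_{\min}$ and $\omega_{\max}\sum_jd_j$, where $\omega_{\min}$ and $\omega_{\max}$ are the extreme positive finite values of $\omega$ on $\mathcal T$. Hence a polynomial list, consisting of $0$ and powers of two, contains a value $B$ with $\Omega'/2\le B\le\Omega'$. For this value, $\Phi(8)\le F$.

Run the algorithm of Theorem 2.3 for each $B$ in the list. Keep the smallest $B$ that yields a set of cost at most $F$ with a plan of stretch $2K^*$. Then $B\le2\,\mathsf{OPT}$, and Lemma 2.2(b) gives the theorem with $C=8K^*$. ∎

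Our relaxation has, for each $i\in\mathcal F$, a variable $y_i\ge0$ and a plan $x_i$ whose paths end at $i$. Let $x_{ij}$ be the weight of the paths of $x_i$ that start at $j$, and let $x$ be the union of the $x_i$.

$$
(\mathsf P_K)\qquad
\begin{aligned}
\text{Minimize}\quad&\sum_{i\in\mathcal F} f_iy_i\\
\text{subject to}\quad&\sum_{i\in\mathcal F}x_{ij}=d_j&&\text{for each }j,&&(2.1)\\
&x_{ij}\le y_id_j&&\text{for each }i,j,&&(2.2)\\
&x_i(e,t)\le y_iKtu_e&&\text{for each }i,e,t,&&(2.3)\\
&x\text{ has stretch }K.&& &&(2.4)
\end{aligned}
$$

Every set of stretch $K$ gives a feasible solution, so the optimal value is at most $\Phi(K)$.

## 3. A Rounding Algorithm.

The results of this section hold for arbitrary supplies, costs and $B$, with the label set $\mathcal T$ kept fixed.

**Theorem 3.1.** *Given a feasible solution $(x,y)$ to $\mathsf P_K$, we can find a set $S$ with $f(S)\le368\sum_if_iy_i$, together with a plan for $S$ of stretch $2500K$.*

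The main tool concerns an arbitrary directed network $N$ with arc capacities $c_e\in(0,\infty]$. Some nodes of $N$ are *terminals*, and terminal $i$ has a *rate* $\lambda_i>0$. We are given a finite family of directed paths, each ending at a terminal. Let $\mathcal P_i$ consist of those that end at $i$. A path $P\in\mathcal P_i$ has a *size* $a_P>0$ and a *mass* $m_P=\lambda_ia_P$. Let $m_j$ be the total mass of the paths starting at node $j$, and let $M$ be the mass of all paths. We assume, for every terminal $i$, that
$$\sum_{P\in\mathcal P_i:\ e\in P}a_P\le c_e\quad\text{for each arc }e,\tag{3.1}$$
$$\sum_{P\in\mathcal P_i\text{ starting at }j}a_P\le m_j\quad\text{for each node }j.\tag{3.2}$$

A *diversion* to a set $R$ of terminals is a flow into $R$ that respects the capacities $c$, and in which each path $P$ injects a total of at most $m_P$ at nodes of $P$. Let $\rho(R)$ be the largest value of a diversion to $R$. It is a maximum flow value. Indeed, add a source and a node for each $P$, an arc of capacity $m_P$ from the source to that node, and arcs of infinite capacity from that node to the nodes of $P$.

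The masses themselves are not required to respect the capacities. This is what will allow us to take $c$ small. The following lemma is proved in Section 6.

**Lemma 3.2.** *For every set $R$ of terminals,*
$$\sum_i\lambda_i\bigl(\rho(R\cup\{i\})-\rho(R)\bigr)\ge\frac{M-3\rho(R)}2 .$$

We return to $(x,y)$ and begin by filtering it. For each origin $j$, let $g_j$ be the smallest label such that the paths from $j$ with label at most $g_j$ have weight at least $d_j/2$. Keep exactly $d_j/2$ of this weight, and give all of it the label $g_j$. The penalty does not increase, since more than half of the original weight from $j$ had label at least $g_j$. Thus (2.2)–(2.4) still hold. From now on, $x$ denotes the filtered plan.

The algorithm maintains a set $I$ of facilities with $f_iy_i>0$ and a set $J$ of origins. A path of $x$ is *active* if it runs from $J$ to $I$. Put
$$m_j=\sum_{i\in I}x_{ij},\qquad z_i=\sum_{j\in J}x_{ij},\qquad W=\sum_{i\in I}f_iy_i .$$

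**Lemma 3.3.** *Suppose that $m_j\ge d_j/4$ for each $j\in J$. Let the numbers $\pi_j\ge0$ $(j\in J)$ sum to $W$, and let $0<\epsilon\le1/4$. We can find $R\subseteq I$ and numbers $q_j\in[0,1]$ with*
$$f(R)\le 4W/\epsilon,\qquad\sum_{j\in J}\pi_jq_j\ge W/6,$$
*together with routes that carry $q_jm_j$ units from each $j\in J$ to $R$.*

*Each route from $j$ consists of a prefix of an active path followed by a detour, both labeled $g_j$. The prefixes taken from an active path have total weight at most the weight of that path. A detour with label $t$ has transit time at most $3Kt$. The detours with label at most $t$ put weight at most $8\epsilon Ktu_e$ on each edge $e$.*

*Proof.* For each label $t$, create nodes $(v,a,t)$ for $v\in V$ and $a=0,\dots,2n-1$. If $t>0$, let $h=Kt/n$. For each edge $e=vw$, in both directions, add every possible arc from $(v,a,t)$ to $(w,a+\lfloor\tau_e/h\rfloor,t)$, with capacity $\epsilon hu_e$. For $t=0$ add no such arcs. Add a node for each $j\in J$, with infinite-capacity arcs to the nodes $(j,a,g_j)$. Add a separate terminal for each $i\in I$, with rate $y_i/\epsilon$ and infinite-capacity arcs from all nodes $(i,a,t)$.

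An active path of weight $w$ from $j$ to $i$ has $n$ copies in this network, entering at layers $0,\dots,n-1$. They fit because its rounded transit time is at most $n$ layers. Give each copy mass $w/n$, and hence size $\epsilon w/(ny_i)$. An arc of finite capacity contains at most one copy of any path, so (2.3) gives (3.1). By (2.2), $\epsilon x_{ij}/y_i\le\epsilon d_j\le m_j$, which is (3.2). Both conditions remain true if we keep only the paths from a subset of the origins.

For $p>0$, let $\rho_p(R)$ be the maximum diversion using only origins with $\pi_j/m_j\ge p$, and put
$$G(R)=\int_0^\infty\rho_p(R)\,dp .$$
One diversion attains all of the values $\rho_p(R)$ at once. To construct it, admit the origins in decreasing order of $\pi_j/m_j$ and augment to a maximum flow each time. An augmenting path never decreases the flow on an arc leaving the source. If this diversion takes $q_jm_j$ from origin $j$, then $G(R)=\sum_j\pi_jq_j\le W$.

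Integrating Lemma 3.2 over $p$ gives
$$\sum_{i\in I}\frac{y_i}{\epsilon}\bigl(G(R\cup\{i\})-G(R)\bigr)\ge\frac{W-3G(R)}2 .$$
While $G(R)<W/6$, the right side is at least $W/4$. Since $\sum_{i\in I} f_iy_i=W$, some $i$ then increases $G$ by at least $\epsilon f_i/4$. Start with $R=\varnothing$ and add such facilities until $G(R)\ge W/6$. At that point $f(R)\le4G(R)/\epsilon\le4W/\epsilon$.

A unit injected by a copy of an active path follows that path up to the point of injection. Its detour is the projection of its remaining route, shortened to a simple path. Different labels meet only at terminals, which have no outgoing arcs, so the label does not change. The transit time of the detour is at most $(2n+n)h=3Kt$. Label $t$ has at most $4n$ arcs for the edge $e$, so it contributes at most $4\epsilon Ktu_e$. Summing over the labels up to $t$ at most doubles this bound. ∎

The algorithm is given in Table 3.1. A path is declared *settled* once we know how to continue its weight to an open facility.

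| | |
|---|---|
| 1. | open the facilities with $f_i=0$ and settle the paths into them |
| 2. | $I\leftarrow\{i:f_iy_i>0\}$, $\;J\leftarrow\{j:d_j>0\}$ |
| 3. | for $r=0,1,2,\dots$, perform lines 4–7 |
| 4. | remove from $J$ each $j$ whose settled paths have weight at least $d_j/4$ |
| 5. | remove from $I$ each $i$ with $z_i=0$; stop if $I=\varnothing$ |
| 6. | apply Lemma 3.3 with $\epsilon_r=\frac14(\frac{23}{24})^r$ and $\pi_j=\sum_{i\in I}f_iy_ix_{ij}/z_i$; open $R$ |
| 7. | for each $i\in I$ with $\sigma_i:=\sum_{j\in J}x_{ij}q_j/z_i\ge\frac1{12}$, settle the active paths into $i$ and remove $i$ from $I$ |

TABLE 3.1. *The rounding algorithm.*

*Proof of Theorem 3.1.* Every path from an origin in $J$ is active or settled. Hence, after line 4, each $j\in J$ has $m_j>d_j/4$. The $\pi_j$ sum to $W$, so Lemma 3.3 applies. It also follows that $J$ is empty when the algorithm stops.

We first bound the opening cost. In each round,
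$$\sum_{i\in I}f_iy_i\sigma_i=\sum_{j\in J}\pi_jq_j\ge W/6 .$$
Since $\sigma_i\le1$, the facilities removed in line 7 account for at least $W/12$. There are therefore at most $|\mathcal F|$ rounds, and in round $r$ we have $W\le(11/12)^r\sum_if_iy_i$. The total opening cost is at most
$$16\sum_{r\ge0}\Bigl(\frac{22}{23}\Bigr)^r\sum_if_iy_i=368\sum_if_iy_i .$$

Next we construct the backup routes. Let $I'$ be the set removed in line 7 of some round. The $z_i$ units settled at $i\in I'$ first travel to $i$ on their own paths. From $i$, we send $x_{ij}q_j/\sigma_i$ units back to each $j\in J$ along the reversed active paths. These amounts sum to $z_i$. Origin $j$ thus receives $\mu_jq_jm_j$ units, where
$$\mu_j=\sum_{i\in I'}\frac{x_{ij}}{\sigma_im_j}\le12 .$$
It forwards them along its routes from Lemma 3.3, scaled by $\mu_j$. Each facility is removed only once, so the sum of $\mu_j$ over all rounds is at most $12(d_j/2)/(d_j/4)=24$.

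Consider the four legs of these routes, each taken over all rounds.

- The forward paths, including those settled in line 1, have stretch $K$.
- Each path is reversed in at most one round, with a factor of at most $12$. The reversed paths have stretch $12K$.
- The prefixes have stretch $24K$.
- The detours with label at most $t$ put weight at most $12\cdot8\sum_r\epsilon_rKtu_e\le576Ktu_e$ on $e$. The detours have the same penalty as the reversed paths, so they have stretch $576K$.

By Fact 1, all settled weight reaches open facilities with stretch $613K$. At least a quarter of each supply is settled. Scaling by factors of at most $4$ completes the proof. ∎

Together with Fact 2, the theorem has the following consequence.

**Corollary 3.4.** *If $\Phi(K)<\infty$, we can find a set of cost at most $368\,\Phi(K)$ and a plan for it of stretch $5000K$.*

## 4. Meeting the Budget.

In this section we remove the factor $368$. Our first lemma says that transfers which are possible one at a time are also possible simultaneously, provided that their destinations may change. Its proof is in Section 6. Here a *site* is an object located at a vertex, and distinct sites may share a vertex. We write $Z-s$ for $Z\setminus\{s\}$.

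**Lemma 4.1.** *Let $Z$ be a set of sites. Suppose that each $s\in Z$ has a $K$-fast plan, possibly empty, whose paths run from $s$ to $Z-s$. Then there is a single $4K$-fast plan in which every $s$ sends to $Z-s$ the same weight with each label as before. Its penalty is the sum of the original penalties.*

By Fact 2, we can find such a plan that is $8K$-fast.

**Lemma 4.2.** *We are given a plan for $S$ of stretch $K$, with loads $L_s$. We are also given a plan of stretch $K'$ in which each $s$ in a set $A\subseteq S$ sends $L_s$ to $S-s$. Then we can find a subset of $S$ of stretch $K+4K'$ and cost at most $f(S)-f(A)/4$.*

*Proof.* Order $S$ arbitrarily. After reversing the order if necessary, the members $s$ of $A$ that send at least $L_s/2$ to earlier facilities have cost at least $f(A)/2$. Color $S$ with two colors in this order, so that at least half of what each facility sends to earlier ones goes to the other color.

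One color class then contains members of $A$ of total cost at least $f(A)/4$, each of which sends at least a quarter of its load to the other class. Close these facilities. Continue their loads along those transfers, scaled by at most $4$. ∎

**Lemma 4.3.** *Suppose that there is only one origin and that $\Phi(K)<\infty$. Then we can find a set of cost at most $\Phi(K)$ and a plan for it of stretch $O(K)$.*

*Proof.* Let $L$ be the supply, let $\delta=1/736$, and take a plan of stretch $K$ for a set attaining $\Phi(K)$. If some facility has load at least $\delta L$, it alone has stretch $K/\delta$. We cover this case by testing each single facility with Fact 2.

Otherwise, order the facilities of positive load by increasing cost per unit of load. Some initial segment has total load between $\delta L$ and $2\delta L$. It has stretch $K/\delta$ and costs at most $2\delta\,\Phi(K)$. Corollary 3.4, applied with $K/\delta$, then finds a set of cost at most $\Phi(K)$. We return the cheapest set found. ∎

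The next two proofs share two constructions. The first compares plans for two sets $S$ and $O$, with loads $L_s$ and $\ell_o$. Suppose that they send $a_s(j)$ and $a^*_o(j)$ from origin $j$ to $s$ and to $o$, respectively. Reverse the first plan and join it to the second, so that
$$a_{so}(j)=a_s(j)\,a^*_o(j)/d_j$$
units go from $s$ through $j$ to $o$. We call the result the *transfer plan* $\Gamma$. It sends $w_{so}=\sum_ja_{so}(j)$ from $s$ to $o$, and we have $\sum_ow_{so}=L_s$ and $\sum_sw_{so}=\ell_o$.

The second construction divides the penalty. An *allocation* assigns to each $s\in S$ a number $b_s\in\{0,B/n,2B/n,\dots,B\}$, with $\sum_sb_s\le2B$. If a plan of stretch $K$ is divided into parts indexed by $S$, rounding up gives an allocation in which part $s$ has penalty at most $Kb_s$. Suppose that each $s$ has a list of options, each with a value $b_s$ and a charge. Dynamic programming then finds a selection of least total charge whose values form an allocation.

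**Lemma 4.4.** *There is an absolute constant $\kappa\ge1$ such that, given a set $S$ of stretch $K$, we can find a set $S'$ of stretch $\kappa K$ with*
$$f(S')\le\tfrac45f(S)+\tfrac15\Phi(K).$$

*Proof.* Find a plan for $S$ of stretch $2K$. Let $O$ attain $\Phi(K)$, so that the transfer plan $\Gamma$ has stretch $3K$. Let $O_s=\{o:w_{so}>\ell_o/2\}$. These sets are disjoint.

For $o\notin O_s$, continue the $w_{so}$ units from $o$ to $S-s$ along the reversed paths of $\Gamma$, in proportion to their weights. This uses each of those paths with a factor $w_{so}/(\ell_o-w_{so})\le2w_{so}/\ell_o$. Summed over $s$, the factor is at most $2$. Hence there is a plan of stretch $9K$ in which each $s$ sends $L_s$ to $O_s\cup(S-s)$.

The algorithm does not know $O$. For each $s$ and each possible value $b_s$, it applies Lemma 4.3 with stretch $9K$ to the following instance. The only supply is $L_s$, located at $s$; the facilities in $S-s$ are free; and $b_s$ replaces $B$. Each successful run is an option, charged at its cost in that instance. (If $L_s=0$, the empty set is an option.)

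By the preceding paragraph, the best selection has total charge at most $\sum_sf(O_s)\le\Phi(K)$. Thus we obtain a set $T$ with $f(T)\le\Phi(K)$ and, for every $s$, an $O(K)$-fast plan sending $L_s$ from $s$ to $T\cup(S-s)$. The penalties of these plans sum to $O(K)B$.

Apply Lemma 4.1, taking as sites the disjoint union of $S$ and $T$. Let $A$ consist of those $s$ that now send at least $L_s/2$ to $S-s$. Lemma 4.2 gives a set of stretch $O(K)$ and cost at most $f(S)-f(A)/4$. Every $s\notin A$ sends at least half of its load to $T$. Hence $T\cup A$ also has stretch $O(K)$, and it costs at most $\Phi(K)+f(A)$. Return the cheaper of the two sets. Averaging the two bounds with weights $4/5$ and $1/5$ proves the lemma. ∎

Repeating Lemma 4.4 until the excess cost disappears would make the stretch unbounded. The next lemma resets it to a value that does not depend on $K$.

**Lemma 4.5.** *Suppose that $\Phi(8)<\infty$. There are absolute constants $K_1\ge8$ and $c\ge1$ such that, given a set $S$ of stretch $K\ge8$, we can find a set of stretch $K_1$ and cost at most $\Phi(8)+17000\,\eta$, where*
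$$\eta=\max\{f(S),\Phi(8)\}-\Phi(cK).$$

*Proof.* Find a plan for $S$ of stretch $2K$. Each $s\in S$ has two kinds of options.

- It may be *skipped*, with charge $2f_s$ and $b_s=0$.
- It may be *replaced* by a facility $i$, with charge $f_i$. This option needs a plan of penalty at most $8b_s$ that brings $L_s/2$ units to $i$, taking at most $a_s(j)$ from each $j$. By Fact 2, we find a $16$-fast plan of this kind whenever an $8$-fast one exists.

Choose a selection of least charge whose values form an allocation. Let $T$ be the set of replacements and $Y$ the set of skipped facilities. Finally, make $T$ free and apply Corollary 3.4 with stretch $K_0$, an absolute constant determined in Claim 2.

For the analysis, let $O$ attain $\Phi(8)$, and let $\Gamma$ be the transfer plan. We choose $c$ so that $S$, $O$, and every set shown below to have stretch $O(K)$, have stretch $cK$. All such sets cost at least $\Phi(cK)$. In particular, Lemma 4.2 implies the following.

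(∗) Suppose that, in one of the plans of stretch $O(K)$ below, each member of $A\subseteq S$ sends at least $1/16$ of its load to other members of $S$. Then $f(A)\le4\eta$. The same holds with $O$ in place of $S$.

Call $s\in S$ and $o\in O$ *partners* if $w_{so}>\frac34\max\{L_s,\ell_o\}$. Each has at most one partner.

*Claim 1. The members of $S$ without partners cost at most $9\eta$, and so do the members of $O$ without partners.*

Follow $\Gamma$ and then its reverse, dividing the flow at each $o$ proportionally. This plan sends $\sum_ow_{so}(1-w_{so}/\ell_o)$ from $s$ to $S-s$, where the sum is over $o$ with $\ell_o>0$. Call $s$ *loose* if this amount is at least $L_s/16$. Define loose members of $O$ symmetrically. By (∗), the loose members of either set cost at most $4\eta$.

Let $U\subseteq S$ consist of the facilities that are not loose and have no partner, and let $s\in U$. The facilities $o$ with $w_{so}\le\frac34\ell_o$ receive less than $L_s/4$ from $s$ in total. Every other $o$ has $w_{so}\le\frac34L_s$, since it is not a partner of $s$. It therefore satisfies $w_{so}(1-w_{so}/L_s)\ge\frac3{16}\ell_o$, and is loose.

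Thus $\Gamma$ sends at least three quarters of the load of each $s\in U$ to loose members of $O$. Replacing $U$ by the loose members of $O$ gives a set of stretch $O(K)$. Hence $\Phi(cK)\le f(S)-f(U)+4\eta$, and $f(U)\le5\eta$. This proves the claim for $S$. The argument for $O$ is symmetric.

One available selection replaces each $s$ that has a partner $o$ by that partner, and skips the rest. For the replacement, it uses part of the portion of the plan for $O$ that carries $a_{so}$. These portions are disjoint, so their penalties sum to at most $8B$. By Claim 1,
$$f(T)+2f(Y)\le\Phi(8)+18\eta.\tag{4.1}$$
Let $O_Y$ be the set of partners of members of $Y$.

*Claim 2. There is a set $O'\subseteq O$ with $f(O')\le13\eta$ such that $T\cup O'\cup O_Y$ has stretch $K_0=O(1)$.*

Let $s$ and $o$ be partners, with $s$ replaced by $i$. The vector collected at $i$ has total $L_s/2$, and $a_{so}$ has total more than $3L_s/4$. Both are bounded by $a_s$. Their coordinatewise minimum therefore has total at least $L_s/4\ge3\ell_o/16$.

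Send this common part from $o$ back to its origins along the plan for $O$, and from there to $i$. Scale the result so that it carries $\ell_o$. Each of these plans is $O(1)$-fast, and their penalties sum to $O(B)$. No path of the plan for $S$ has been used, so the bounds do not depend on $K$.

Apply Lemma 4.1, taking as sites the disjoint union of $O$ and $T$. By (∗), those of the above facilities $o$ that now send at least $\ell_o/2$ to $O-o$ cost at most $4\eta$. Let $O'$ consist of these and the members of $O$ without partners. Every $o\notin O'\cup O_Y$ sends at least half of its load to $T$. Continuing the plan for $O$ along these transfers, scaled by at most $2$, proves the claim.

Each $o\in O_Y$ can pass its load $\ell_o$ to its partner along the reverse of $\Gamma$, scaled by at most $4/3$. Hence both $T\cup O'\cup Y$ and $(O\setminus O_Y)\cup Y$ have stretch $O(K)$. The first gives
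$$\Phi(cK)\le f(T)+f(Y)+13\eta,$$
which together with (4.1) yields $f(Y)\le32\eta$. The second gives $f(O_Y)\le f(Y)+\eta\le33\eta$.

With $T$ free, Claim 2 therefore exhibits a set of stretch $K_0$ and cost at most $46\eta$. Corollary 3.4 returns a set of stretch $K_1=5000K_0$ whose true cost is at most
$$f(T)+368\cdot46\,\eta\le\Phi(8)+17000\,\eta.\qquad∎$$

*Proof of Theorem 2.3.* Let $K_2=\kappa^{47}K_1$ and $K_3=cK_2$, and put $\Delta=\Phi(8)-\Phi(K_3)\ge0$. Start with $S=\mathcal F$, which has stretch $8$.

A *phase* applies Lemma 4.5 with $K=K_2$ and then applies Lemma 4.4 forty-seven times. The stretch at the end of a phase is again $K_2$. Only the set is passed from one call to the next, so the sizes of the numbers do not grow.

Let $\xi=\max\{0,f(S)-\Phi(8)\}$ at the start of a phase. Then $\eta=\xi+\Delta$. Since $\Phi$ is nonincreasing, the value of $\xi$ after the phase is at most
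$$(4/5)^{47}\cdot17000\,(\xi+\Delta)\le(\xi+\Delta)/2 .$$
After $\lceil\log_2(f(\mathcal F)+1)\rceil$ phases, we have $\xi<\Delta+1$. Hence $f(S)-\Phi(K_3)<2\Delta+1$.

Now regard $S$ as a set of stretch $K_3$, and apply Lemma 4.4 four more times. Since $(4/5)^4<1/2$, the resulting cost is less than
$$\Phi(K_3)+\Delta+\tfrac12=\Phi(8)+\tfrac12 .$$
Costs are integers, so it is at most $\Phi(8)$. The stretch is $K^*=\kappa^4K_3$. ∎

## 5. Extensions.

We first derive the guarantees for the standard objectives, and then show that one natural strengthening is impossible.

*Proof of Corollary 1.2.* Taking $\omega(\theta)=\theta^p$ in Theorem 1.1 approximates the $\ell_p$-norm within $C^{1+1/p}\le C^2$. The case $p=1$ is the total arrival time.

Let $\theta^*$ be the least possible time of the last arrival. Either $\theta^*=0$ or $t_0\le\theta^*\le t_{\max}$. So some label $t$ satisfies $\theta^*\le t\le2\theta^*$. For each label $t$, run the algorithm with $\omega=0$ on $[0,t]$ and $\omega=\infty$ elsewhere. The smallest label that yields a solution gives an evacuation that ends by time $2C\theta^*$.

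For the opening cost plus the total arrival time, take $\omega(\theta)=\theta$. For each $B$ in the list from the proof of Theorem 1.1, apply Corollary 3.4 with $K=8$ and then Lemma 2.2(b). For the value of $B$ associated with an optimal solution, both terms are within constant factors of the corresponding terms of that solution. Return the best solution found. ∎

Another useful choice is $\omega(\theta)=1$ for $\theta>t$ and $\omega(\theta)=0$ otherwise. The supply that has not arrived by time $Ct$ is then at most $C$ times the amount that must remain at time $t$.

Without capacities, one can prescribe a separate radius $g_j$ for each client and meet every radius within a factor of $3$, at no extra opening cost [STA97; CS03, Lemma 2.3]. Theorem 1.1 instead uses the same function $\omega$ for all of the supply. Some such restriction is necessary.

**Proposition 5.1.** *Fix $K\ge1$. From a set cover instance we can construct an undirected network, with a facility for each set and a deadline $g_j$ for each origin, that has the following properties. Every cover admits an evacuation meeting all deadlines. Every set of facilities that admits an evacuation meeting the deadlines $Kg_j$ is a cover.*

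*Proof.* Number the elements $1,2,\dots$, and join each element to the sets containing it. Let $\beta>4K|E|$ be an integer. The edges at element $j$ have transit time and capacity $\beta^j$. Its supply is $\beta^{2j}$ and its deadline is $2\beta^j$. A covered element meets its deadline by using a single edge.

If $j$ is not covered, all of its supply must cross an edge belonging to another element. The edges of later elements take more than $2K\beta^j$ time. By that time, the edges of earlier elements admit at most $2|E|\beta^{j-1}\cdot2K\beta^j<\beta^{2j}$ units. ∎

By the hardness of set cover [DS14], individual deadlines therefore cannot be met within a constant factor at a constant factor of the optimal cost, unless $P=NP$. The same obstacle arises in directed networks, where feasibility alone encodes set cover.

For the time of the last arrival, the $k$-supplier problem rules out any factor below $3$ unless $P=NP$ [HS86]. Finding a guarantee of comparable size remains open.

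## 6. Proof of Lemmas 3.2 and 4.1.

The idea behind Lemma 3.2 is the following. A terminal can gain little only if its paths are blocked by the current diversion. But opening that terminal would free the blocking flow downstream, and much of the other blocked mass lies there.

*Proof of Lemma 3.2.* Take a maximum flow $\psi$ without cycles in the network that defines $\rho=\rho(R)$. Decompose it into paths $Q$ from the source to $R$, called *trunks*, with weights $w_Q$ summing to $\rho$. Let $\psi_P$ be the amount injected by $P$, and let $\psi_j$ be the sum of $\psi_P$ over the paths starting at $j$.

For each terminal $i$, put $\Delta_i=\rho(R\cup\{i\})-\rho$. Let $X_i$ be the sink side of a minimum cut separating the source from $R\cup\{i\}$. The net flow of $\psi$ into $X_i$ is $\rho$. Hence $\Delta_i$ equals the unused capacity of the arcs entering $X_i$ plus the flow on the arcs leaving it.

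No arc of infinite capacity enters $X_i$. In particular, if $P$ meets $X_i$, then the node added for $P$ lies in $X_i$. Therefore
$$\alpha_i+\beta_i+\gamma_i\le\Delta_i,\tag{6.1}$$
where
$$\alpha_i=\sum_{P\text{ meeting }X_i}(m_P-\psi_P),\qquad
\beta_i=\sum_{e\text{ entering }X_i}(c_e-\psi_e),\qquad
\gamma_i=\sum_{e\text{ leaving }X_i}\psi_e .$$
The first sum is over the paths of all terminals. Here and below, $e$ ranges over the arcs of $N$.

For $P\in\mathcal P_i$, define $a'_P=(m_P-\psi_P)/\lambda_i\le a_P$. Then
$$\sum_i\lambda_i\sum_{P\in\mathcal P_i}a'_P=M-\rho.\tag{6.2}$$
We split each $a'_P$ into terms and bound each kind of term.

*Case 1: $P\in\mathcal P_i$ starts at a node $j\in X_i$.* Write
$$a'_P=a'_P\Bigl(1-\frac{\psi_j}{m_j}\Bigr)+a'_P\frac{\psi_j}{m_j}.$$
Every path starting at $j$ meets $X_i$. By (3.2), the first terms for terminal $i$ therefore sum to at most $\alpha_i$. The second terms, over all terminals, contribute at most $\sum_jm_j(\psi_j/m_j)=\rho$ to (6.2).

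*Case 2: $P\in\mathcal P_i$ starts outside $X_i$.* Choose an arc $e$ of $P$ that enters $X_i$, and write
$$a'_P=a'_P\Bigl(1-\frac{\psi_e}{c_e}\Bigr)+\sum_{Q\ni e}\frac{a'_Pw_Q}{c_e}.$$
By (3.1), the first terms for terminal $i$ sum to at most $\beta_i$.

Call each remaining term a *piece*. It belongs to $P$ and to $i$, and it sits on the trunk $Q$ at the head of $e$. Its size is $a'_Pw_Q/c_e$, and its mass is $\lambda_i$ times its size. The pieces of $P$ have total mass at most $m_P-\psi_P$. By (3.1), the pieces of one terminal at one position on $Q$ have total size at most $w_Q$.

Call a piece on $Q$ *late* if the pieces on $Q$ at or after its position, over all terminals, have total mass less than $w_Q$. By considering the earliest late piece, we see that the late pieces on $Q$ have mass at most $w_Q$. Thus all late pieces together contribute at most $\rho$ to (6.2).

Fix $i$, and consider its pieces that are not late. First take the trunks that use an arc of $N$ leaving $X_i$. A trunk that leaves $k\ge1$ times enters at most $k+1\le2k$ times. The pieces of $i$ on these trunks therefore have total size at most $2\gamma_i$.

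Any other trunk $Q$ enters $X_i$ along at most one arc of $N$, and stays in $X_i$ afterwards. The pieces of $i$ on $Q$ thus have total size at most $w_Q$. If they are not late, then pieces of total mass at least $w_Q$ sit on $Q$ at nodes of $X_i$. Each of those pieces belongs to a path that meets $X_i$, and all pieces of such paths together have mass at most $\alpha_i$. Pieces on different trunks are distinct. So the remaining pieces of $i$ have total size at most $\alpha_i$.

Substituting these bounds into (6.2) and using (6.1), we obtain
$$M-\rho\le2\rho+\sum_i\lambda_i(2\alpha_i+\beta_i+2\gamma_i)\le2\rho+2\sum_i\lambda_i\Delta_i.\qquad∎$$

*Proof of Lemma 4.1.* Paths with label $0$ have no edges, and we keep them. Fix a label $t>0$, and let $v_s$ be the weight with label $t$ in the plan of $s$. Consider only the sites with $v_s>0$ as senders. We show that these weights can be sent simultaneously to other sites, along paths of transit time at most $2Kt$, with weight at most $2Ktu_e$ on each edge $e$. Summing over the labels then gives a $4K$-fast plan.

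By linear programming duality, it suffices to prove that, for all edge lengths $l_e\ge0$,
$$\sum_sv_sD_s\le2Kt\sum_eu_el_e.\tag{6.3}$$
Here $D_s$ is the least $l$-length of a path from $s$ to another site with transit time at most $2Kt$.

View each edge $e$ as a segment of length $l_e$. Every path with label $t$ in the plan of $s$ has length at least $D_s$. Mark its points that lie at distance less than $D_s/2$ from its start, measured along the path. Let $H_s$ be the union of the points marked for $s$.

The sets $H_s$ are disjoint. Suppose that $H_s$ and $H_{s'}$ had a common point. Joining the two initial portions would give a walk between $s$ and $s'$ of length less than $(D_s+D_{s'})/2\le\max\{D_s,D_{s'}\}$. If the common point is interior to an edge, this walk either crosses the edge once or can be shortened to avoid it. In every case its transit time is at most $2Kt$. This contradicts the definition of the larger of $D_s$ and $D_{s'}$.

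The paths of $s$ with label $t$ put weight at most $Ktu_e$ on edge $e$. Hence
$$v_sD_s/2\le Kt\sum_eu_e\cdot\operatorname{length}(H_s\cap e).$$
Summing over $s$ proves (6.3). ∎
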